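# Detection of treatment effects by expected shortfall adjusted for many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariate-adjusted expected shortfall (COVES) test of He, Hsu and Hu (2010) compares the upper tails of two treatment groups. Its normal limit was derived for a fixed number $p$ of covariates under a linear quantile model. Later normal limits for expected shortfall regression require sparsity or $p^2=o(N)$, where $N$ is the sample size. We prove that in a randomized trial the unmodified COVES test keeps its level when $p=o(N)$, even if the linear model is wrong, and that it is asymptotically equivalent to a test that knows the population coefficients. This rate is sharp: the test can over-reject when $p/N$ tends to an arbitrarily small positive constant. For $p=o(\sqrt N)$ we also obtain the normal limit from the randomization alone, with no sampling model and no density. This second rate is sharp as well.

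## 1. Introduction

We study tests for a treatment effect that appears mainly in the upper tail of the outcome, in randomized trials with many baseline covariates. He, Hsu and Hu (2010), motivated by trials in rheumatoid arthritis, proposed the COVES test for such effects. One fits a regression quantile and compares the two groups through the average adjusted outcome above the fit. Their Theorem 3.1 gives a standard normal null limit for one covariate, under a correctly specified linear quantile model with a positive error density. Its proof rests on a Bahadur representation of the covariate coefficient.

Regression methods for the expected shortfall were later developed by Dimitriadis and Bayer (2019), Patton, Ziegel and Chen (2019) and Barendse (2020). To our knowledge, the widest range of dimensions reached without sparsity is that of He, Tan and Zhou (2023). They prove asymptotic normality of a two-step estimator for $p^2=o(N)$ when both the conditional quantile and the conditional shortfall are linear. Zhang et al. (2023) and Wu et al. (2025) allow larger $p$ in sparse models.

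For mean effects in randomized trials, bias-corrected linear adjustment works beyond $p=\sqrt N$ and up to $p=o(N)$ [Lei and Ding (2021); Gu, Liu and Ma (2025)]. With generalized linear working models, Zhao et al. (2026) reach $p=o(N^{2/3})$ by a jackknife. Lou et al. (2026) adjust general distributional functionals for a small number of covariates. These papers also address estimation away from the null hypothesis, which we do not.

Our purpose is to determine how many covariates the COVES test tolerates. We use no expansion of the fitted covariate coefficients. Instead we start from the observation of Koenker and Bassett (1978) that a regression quantile does not change when an outcome is moved without crossing the fit. We apply it both to the outcomes and to the treatment labels. This splits the statistic exactly into a permutation statistic and a term governed by the number of patients between the two fitted planes.

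Section 2 describes the test. Section 3 gives the two limit theorems, and Section 4 shows that neither growth rate can be improved. Section 5 gives a diagnostic and a variant of the test that needs no density for any $p=o(N)$. Section 6 concludes, and the Appendix contains the proofs.

## 2. A primer on the COVES test

Patient $i=1,\dots,N$ has outcome $Z_i$, covariates $C_i\in\mathbb R^p$ and treatment label $D_i\in\{0,1\}$. The groups have sizes $N_1=m$ and $N_0=n$. Throughout, $\tau\in(0,1)$ is fixed, $\lambda=m/N$ converges to a limit in $(0,1)$, and $p$ and the distribution of the data may depend on $N$.

The **null hypothesis** is that $D$ is uniformly distributed over the vectors with $m$ ones, independently of $\{(Z_i,C_i)\}$. For i.i.d. pairs this is, up to the numbering of patients, the hypothesis $F_{Z|C,D=1}=F_{Z|C,D=0}$ with $C$ independent of $D$. For fixed pairs it is Fisher's sharp null hypothesis. All theorems and lemmas below are stated under it.

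Let $\rho(t)=t^+-(1-\tau)t$ and $x_i=(1,D_i,C_i^\top)^\top$. The regression quantile $\hat\theta=(\hat\alpha,\hat\delta,\hat\gamma^\top)^\top$ minimizes $\sum_i\rho(Z_i-x_i^\top\theta)$. If there are several minimizers, we select the one of least Euclidean norm. Put $\hat e_i=Z_i-x_i^\top\hat\theta$, and let $S_d$ be the number of positive residuals in group $d$. The COVES statistic is
$$
T=\sum_i w_i(Z_i-\hat\gamma^\top C_i),\qquad w_i=I(\hat e_i>0)\Big(\frac{D_i}{S_1}-\frac{1-D_i}{S_0}\Big).
$$

Let $C_i^*$ be $C_i$ minus its group mean. Given positive numbers $f_i$, define
$$
V_d=\sum_{D_i=d}(\hat e_i^+)^2-\frac1{N_d}\Big(\sum_{D_i=d}\hat e_i^+\Big)^2,\qquad U_f=\sum_i f_iC_i^*C_i^{*\top},\qquad C_w=\sum_iw_iC_i,
$$
and write $U_1$ for $U_f$ with all $f_i=1$. The variance estimate is
$$
s^2=\frac1{(1-\tau)^2}\Big(\frac{V_1}{m^2}+\frac{V_0}{n^2}\Big)+\tau(1-\tau)\,C_w^\top U_f^{-1}U_1U_f^{-1}C_w, \tag{1}
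$$
with Moore–Penrose inverses if needed.

When $p=1$ and $f_i$ is the conditional error density at zero, $T$ and $s$ are exactly the quantities of He, Hsu and Hu (2010). We allow any $f_i$, possibly estimated, with $1/\min_if_i=O_p(1)$. All our theorems also hold if the second term of (1) is dropped.

## 3. Main results: COVES with many covariates

Suppose first that the pairs $(Z_i,C_i)$ are i.i.d. copies of $(Z,C)$. Let $W=(1,C^\top)^\top$ have a finite nonsingular second moment matrix, and put $\|u\|_W^2=E(W^\top u)^2$. Let $\beta$ minimize $E\{\rho(Z-W^\top\beta)-\rho(Z)\}$, and set $e=Z-W^\top\beta$. As in Angrist, Chernozhukov and Fernández-Val (2006), $W^\top\beta$ need not be the conditional quantile.

In the following conditions, $K$ and $c(\cdot)$ do not depend on $N$.

* **(C1)** $\|u\|_W\le K\,E|W^\top u|$ for all $u$.
* **(C2)** The variables $(e^+)^2$ are uniformly integrable, with means bounded away from zero. Given $C$, the law of $e$ has no atoms, and for every $h>0$ it gives probability at least $c(h)>0$ to each of $(0,h]$ and $[-h,0)$.
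* **(C3)** Given $C$, $e$ has a density $f(\cdot|C)\le K$ with $f(0|C)\ge1/K$. It is continuous at $0$, uniformly in $C$ and $N$.

Condition (C1) holds for every fixed law of $C$. It also holds in any dimension when $E(W^\top u)^4/\|u\|_W^4$ is uniformly bounded, as for Gaussian covariates. No moment of the lower tail of $e$ is required.

**Theorem 3.1.** *If (C1)–(C3) hold and $p=o(N)$, then $T/s\to N(0,1)$ in distribution. Moreover,*
$$
T=\frac1{1-\tau}\Big(\frac1m\sum_{D_i=1}e_i^+-\frac1n\sum_{D_i=0}e_i^+\Big)+o_p(N^{-1/2}). \tag{2}
$$

The leading term in (2) is the statistic one would use if $\beta$ were known. The expansion and the limit of $s$ persist under alternatives contiguous to the null. Fitting $o(N)$ coefficients therefore costs no local power relative to that oracle.

For smaller $p$ we can dispense with sampling assumptions. Let the pairs $(Z_i,C_i)$ be arbitrary, fixed or random. Let $b$ be the largest number of them that lie on one hyperplane $z=\alpha+\gamma^\top c$. For data in general position $b\le p+1$, and this holds almost surely under (C2). For random data, growth conditions on $b$ refer to a deterministic bound. We assume that the fitted residuals settle down in the following sense.

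* **(R)** We have $\hat\delta=o_p(1)$ and $\max_i\hat e_i^+=o_p(\sqrt N)$. For $j=1,2$, $N^{-1}\sum_i(\hat e_i^+)^j$ converges in probability to a finite constant $\mu_j$, and $\mu_2>0$.

**Theorem 3.2.** *If (R) holds and $b=o(\sqrt N)$, then $T/s\to N(0,1)$ in distribution. In particular, this holds for i.i.d. data under (C1) and (C2) when $p=o(\sqrt N)$.*

Condition (R) imposes no rate on $\hat\delta$ and does not require $\hat\gamma$ to converge. Theorem 3.2 contains Theorem 3.1 of He, Hsu and Hu (2010), for groups of comparable size and with the finite variance of $e^+$ that their proof uses. Indeed, in their setting $b\le2$, and consistency of $\hat\theta$ gives $\sum_i(\hat e_i-e_i)^2=o_p(N)$, hence (R).

## 4. Investigations at the boundary

### 4.1. Proportionally many Gaussian covariates

The normal calibration can fail for arbitrarily small positive values of $p/N$, even under a correct model.

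**Theorem 4.1.** *For every sufficiently small $c>0$ there is an $R>1$ with the following property. Let $p/N\to c$ and $C\sim N(0,I_p)$. Let $Z$ be independent of $C$, with law*
$$
(1-R^{-1})N(0,1)+R^{-1}N(R,1),
$$
*and let $f_i$ be the true error density at zero. Then (C1)–(C3) hold, but*
$$
\liminf_{N\to\infty} P(|T|>zs)>P\{|N(0,1)|>z\}\qquad\text{for every }z>0.
$$

The cause is that the fit interpolates a positive fraction of the patients. The counts $S_d$ then fall short of the values $(1-\tau)N_d$ on which (1) relies.

### 4.2. Fixed outcomes

Without a sampling model, the boundary lies at $\sqrt N$.

**Theorem 4.2.** *Let $\tau>1/2$ and $c>0$. There are fixed data with distinct outcomes, $p/\sqrt N\to c$ and $b=p+1$, for which (R) holds but $T/s$ does not converge in distribution to $N(0,1)$.*

The example has $p$ strata, each with two nearly tied patients. With probability bounded away from zero, these strata hold $\hat\delta$ almost exactly at zero.

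## 5. A diagnostic tool for many covariates

Put $\sigma^2=mn/N$. The observable quantity
$$
\Gamma=\sigma\,(S_1/m-S_0/n)
$$
measures whether the fit leaves the same fraction of each group above it. We also measure all patients from the higher of the two fitted planes, by setting
$$
r_i=Z_i-\hat\alpha-\hat\delta^+-\hat\gamma^\top C_i,\qquad 
T^\sharp=\frac1{1-\tau}\Big(\frac1m\sum_{D_i=1}r_i^+-\frac1n\sum_{D_i=0}r_i^+\Big).
$$
Under (R), write $\mu=\mu_1/(1-\tau)$ and $\omega^2=\mu_2-\mu_1^2$.

**Theorem 5.1.** *If (R) holds and $b=o(N)$, then $T^\sharp/s\to N(0,1)$ in distribution and*
$$
(T^\sharp-T)/s=\{\mu/\omega+o_p(1)\}\,\Gamma+o_p(1).
$$
*In particular, $T^\sharp/s\to N(0,1)$ for i.i.d. data under (C1) and (C2) when $p=o(N)$.*

Under these conditions the original test is therefore valid whenever $\Gamma=o_p(1)$. The statistic $T^\sharp$ uses the same fit and is valid whatever the size of $\Gamma$.

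## 6. Conclusions

The COVES test needs no debiasing, sample splitting or density estimation when $p=o(N)$ and (C1)–(C3) hold. When $p=o(\sqrt N)$, randomization, general position and (R) suffice. Neither $o$ can be replaced by $O$.

Permutation calibration has exact level for every $p$ [Rosenbaum (2002); Zhao and Ding (2021)], and it remains available beyond these ranges. Our results concern the normal calibration with which the test was proposed, and its local power. They do not cover confidence intervals under fixed heterogeneous effects, or outcomes with an atom of fixed positive mass.

## Appendix: Proofs

We use four standard results.

* **(F1)** The sum of a simple random sample from numbers $z_i$ is asymptotically normal if the sampling fraction stays away from $0$ and $1$ and $\max_i(z_i-\bar z)^2/\sum_i(z_i-\bar z)^2\to0$ [Hájek (1960)]. The covariance matrix of the inclusion indicators is at most the identity.
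* **(F2)** The positivity sets of a $k$-dimensional space of functions have VC dimension at most $k$, and cut out at most $\exp\{k+k\log(N/k)\}$ subsets of $N\ge k$ points. For a bounded number of Boolean combinations of such classes, i.i.d. frequencies differ from probabilities uniformly by at most $O(\sqrt{k/N})+o_p(1)$ [van der Vaart and Wellner (1996)].
* **(F3)** Let i.i.d. variables have an absolutely continuous density with finite Fisher information. Shifting them by numbers $d_i$ with $\max_i|d_i|\to0$ and $\sum_id_i^2=O(1)$ gives contiguous laws [Hájek and Šidák (1967), Chapter VI].
* **(F4)** Suppose random convex functions equal $-tG_N+c_Nt^2/2+o_p(1)$ for each $t$, with $G_N$ tight and $c_N$ bounded away from $0$ and $\infty$. Then their minimizers equal $G_N/c_N+o_p(1)$ [Hjort and Pollard (1993)].

We also use **locality**. If two convex functions differ by a constant near $\theta$, then $\theta$ is the least-norm minimizer of one exactly when it is the least-norm minimizer of the other. This holds because local minima are global, both for the functions and for the norm on their convex sets of minimizers.

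### A.1. An exact decomposition

Let $\varepsilon_i=D_i-\lambda$, so that $\|\varepsilon\|^2=\sigma^2$. Let $\mathcal V\subset\mathbb R^N$ be the span of the constant vector and the covariate columns, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Since $\dim\mathcal V$ of the observations can be interpolated, $\dim \mathcal V\le b$.

Let $\mathcal H$ consist of the sets $\{i:tZ_i+v_i>0\}$ with $t\in\mathbb R$ and $v\in\mathcal V$. If $b=o(N)$, then $\log|\mathcal H|=o(N)$ by (F2). Hoeffding's (1963) inequality gives
$$
\max_{H\in\mathcal H}\Big|\sum_{i\in H}\varepsilon_i\Big|=o_p(N), \tag{A.1}
$$
both for our randomization and for i.i.d. Bernoulli$(\lambda)$ labels.

Optimality of $\hat\theta$ provides rank scores $a_i\in[0,1]$ [Gutenbrunner and Jurečková (1992)]. They equal $1$ when $\hat e_i>0$ and $0$ when $\hat e_i<0$, and they satisfy $\sum_ix_i(a_i-1+\tau)=0$. Each group has at most $b$ zero residuals, so
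$$
0\le(1-\tau)N_d-S_d\le b,\qquad |\Gamma|\le b/\sigma. \tag{A.2}
$$

Let $\ell$ be the group with the lower fitted plane, so $\ell=0$ if $\hat\delta\ge0$ and $\ell=1$ otherwise. Then $r_i=\hat e_i-|\hat\delta|I(D_i=\ell)$. The positive residuals split into
$$
A=\{i:r_i>0\},\qquad B=\{i:D_i=\ell,\ 0<\hat e_i\le|\hat\delta|\}.
$$
Let $\bar r$ and $\lambda_A$ be the averages of $r_i$ and $D_i$ over $A$, and put
$$
X=\sigma^{-1}\sum_{i\in A}D_i(r_i-\bar r),\qquad \xi=\sigma^{-1}\sum_{i\in A}\varepsilon_i,\qquad \kappa=\operatorname{sign}(\hat\delta)\frac{|B|}{N_\ell}.
$$
We have $\sum_{A\cup B}\varepsilon_i=\sigma\Gamma$ and $\sum_B\varepsilon_i=-\sigma^2\kappa$. Also $T=\sum_iw_i(r_i-\bar r)$, because $\sum_iw_i=0$. Therefore
$$
\xi=\sigma\kappa+\Gamma,\qquad 
T=\Big(\frac1{S_1}+\frac1{S_0}\Big)\sigma X+\frac{N_\ell}{S_\ell}\,\kappa\,(\bar r-\bar r_B). \tag{A.3}
$$
Here $\bar r_B\in[-|\hat\delta|,0]$ is the average of $r_i$ over $B$, taken to be $0$ if $B$ is empty.

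Let $\mathcal G$ be generated by the data, $\hat\theta$ and the labels outside $A$. Near $\hat\theta$, the objective depends on the labels in $A$ only through their sum. By locality, permuting those labels leaves $\hat\theta$ unchanged. Hence, **given $\mathcal G$, the labels in $A$ are uniformly permuted**. Apart from $X$, everything on the right sides of (A.3) is $\mathcal G$-measurable.

**Lemma 1.** *Suppose (R) holds and $b=o(N)$. Put $\omega_1^2=\mu_2-(1-\tau)\mu^2$, so that $\omega^2=\omega_1^2+\tau(1-\tau)\mu^2$. Then:*

1. $(1-\tau)\sigma T=\{1+o_p(1)\}X+\{\mu+o_p(1)\}\sigma\kappa$.
2. *The conditional law of $X$ given $\mathcal G$ converges in probability to $N(0,\omega_1^2)$.*
3. *$(1-\tau)\sigma s\to\omega>0$ in probability, and the second term of (1) is $o_p(1/N)$.*

*Consequently, $\sigma\kappa\to N(0,\tau(1-\tau))$ implies $T/s\to N(0,1)$.*

**Proof.** Since $A\in\mathcal H$, (A.1)–(A.3) give $\kappa=o_p(1)$. Thus $|B|=o_p(N)$, $|A|/N\to1-\tau$ and $\lambda_A-\lambda\to0$ in probability. Because $|r_i^+-\hat e_i^+|\le|\hat\delta|$, condition (R) gives
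$$
\bar r\to\mu,\qquad N^{-1}\sum_A(r_i-\bar r)^2\to\omega_1^2,\qquad \max_Ar_i=o_p(\sqrt N).
$$
In particular $\omega_1^2\ge0$, and $\mu_2>0$ forces $\omega>0$. Part 1 now follows from (A.2) and (A.3). Part 2 follows from (F1), or from Chebyshev's inequality if $\omega_1=0$.

For $j=1,2$, the sum $\sum_AD_ir_i^j$ has conditional mean $\lambda_A\sum_Ar_i^j$ and conditional variance at most $\sum_Ar_i^{2j}=o_p(N^2)$. Hence $V_d/N_d\to\omega^2$ for both groups.

For the second term of (1), put $u=U_f^{-1}C_w$ and $v_i=u^\top(C_i-\bar C)$, where $\bar C$ is the overall mean. Then $v\in\mathcal V$ and
$$
(\min_if_i)\,u^\top U_1u\le u^\top U_fu=u^\top C_w=w^\top v\le\|\Pi w\|\,\|v\|,
$$
$$
u^\top U_1u=\|v\|^2-(\varepsilon^\top v)^2/\sigma^2\ge\|v\|^2(1-\|\Pi\varepsilon\|^2/\sigma^2).
$$
It follows that
$$
u^\top U_1u\le\frac{\|\Pi w\|^2}{(\min_if_i)^2\,(1-\|\Pi\varepsilon\|^2/\sigma^2)}. \tag{A.4}
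$$
Given the data, $\|\Pi\varepsilon\|^2$ has mean at most $b=o(N)$. Next,
$$
\|E(w|\mathcal G)\|^2=S_\ell^{-2}(|B|^2/|A|+|B|)=o_p(1/N).
$$
The conditional covariance of $w$ is at most $(1/S_1+1/S_0)^2I$, so the conditional covariance of $\Pi w$ has trace $O(b/N^2)$. Thus (A.4) is $o_p(1/N)$, which proves part 3.

The last assertion follows because $\kappa$ is $\mathcal G$-measurable, so that $X$ and $\sigma\kappa$ are asymptotically independent. ∎

### A.2. The randomization distribution

The set $A$ depends on the labels. The next lemma shows that its imbalance nevertheless has the same limit as that of a fixed set.

**Lemma 2.** *If $b=o(N)$, then $\xi\to N(0,\tau(1-\tau))$ in distribution.*

**Proof.** It suffices to treat an arbitrary sequence of fixed data. We enlarge the experiment so that labels can be resampled independently.

*Step 1: tilted fits.* For $D\in\{0,1\}^N$ and $k\in\mathbb Z$, let
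$$
Q(\theta;D,k)=\sum_i(Z_i-x_i^\top\theta)^++(1-\tau)\sum_i(\alpha+\gamma^\top C_i)+\{(1-\tau)m+k\}\delta .
$$
Up to a constant, this is the regression quantile objective plus $\delta\{k-(1-\tau)\sum_i\varepsilon_i\}$. When $Q$ has a minimizer, select the one of least norm. Define $A$ from it as before, and let
$$
L=\{i:Z_i-\alpha-\gamma^\top C_i<\min(\delta,0)\}.
$$

Let $P_*$ be the law of i.i.d. Bernoulli$(\lambda)$ labels. By (A.1) we can choose $\eta_N\to0$, with $\eta_N\sqrt N\to\infty$ and $\eta_NN\ge b$, such that
$$
\mathcal D=\Big\{D:\max_{H\in\mathcal H}\Big|\sum_H\varepsilon_i\Big|\le\eta_NN\Big\}
$$
satisfies $P_*(\mathcal D)\to1$.

Take $D\in\mathcal D$ and $|k|\le\eta_NN$. For any $v\in\mathcal V$, the set $\{i:v_i>1/2\}$ belongs to $\mathcal H$. Its indicator therefore differs from $D$ in at least $\{\min(\lambda,1-\lambda)-3\eta_N\}N$ places. By scaling, $\sum_i|v_i+\delta D_i|\ge c_1N|\delta|$ for all $v\in\mathcal V$ and $\delta$, with a constant $c_1>0$. The tilt is $O(\eta_NN|\delta|)$, so for large $N$ the polyhedral convex function $Q$ is bounded below and attains its minimum.

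The rank scores now satisfy $\sum_ia_i=(1-\tau)N$ and $\sum_iD_ia_i=(1-\tau)m+k$. In each group, the fractions of positive and negative residuals are thus $1-\tau+O(\eta_N)$ and $\tau+O(\eta_N)$. In the upper group, $A$ picks out exactly the positive residuals. In the lower group, $L$ picks out exactly the negative ones. Since $A,L\in\mathcal H$, there is a constant $K_0$ with
$$
\big||A|/N-(1-\tau)\big|+\big||L|/N-\tau\big|\le K_0\eta_N. \tag{A.5}
$$

*Step 2: classes.* Suppose $Q(\cdot;D,k)$ has a minimizer. Change the labels in $A\cup L$ arbitrarily, and change $k$ so that $k-\sum_AD_i$ stays fixed. Near the selected minimizer $Q$ does not change, so by locality neither do the fit, $A$ and $L$. These moves partition the pairs $(D,k)$ that have a minimizer into finite classes. Call a class regular if (A.5) holds.

Let $M$ be $\sigma^{-1}$ times the product of $P_*$ and counting measure on $\mathbb Z$. Under $M$, given a class, the labels in $A\cup L$ are i.i.d. Bernoulli$(\lambda)$. With $\zeta=\sigma^{-1}\sum_L\varepsilon_i$, we have
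$$
\Big(k/\sigma,\ \sigma^{-1}\sum_i\varepsilon_i\Big)=(y_1,y_2)+(\xi,\ \xi+\zeta), \tag{A.6}
$$
where $y=(y_1,y_2)$ is constant on the class.

Uniformly over regular classes, $(\xi,\zeta)$ converges to a pair of independent centered normal variables with variances $1-\tau$ and $\tau$. Let $\mathcal N$ be the resulting limit law of $(\xi,\xi+\zeta)$. Its second marginal is $N(0,1)$.

*Step 3: deconvolution.* Restrict $M$ to the regular classes, and let $\nu_N$ be its image under $y$. By Step 1, its image under the left side of (A.6) converges vaguely to $\mathrm{Leb}\otimes N(0,1)$.

In each class, $\xi$ and $\xi+\zeta$ are centered with variance at most $1$. A class with $y_1\in[j,j+1]$ therefore has at least $3/4$ of its mass on $\{|k/\sigma-j|\le3\}$, a set of bounded $M$-measure. So $\nu_N([j,j+1]\times\mathbb R)$ is bounded uniformly in $j$ and $N$. By this bound and Chebyshev's inequality, the classes with $y\notin[-t,t]^2$ contribute mass $O(1/t)$ to the event that (A.6) lies in a fixed compact set.

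Every subsequential vague limit $\nu$ of $\nu_N$ is therefore a tempered measure with
$$
\nu*\mathcal N=\mathrm{Leb}\otimes N(0,1).
$$
Lebesgue measure on the line $\{y_2=0\}$ satisfies the same equation. The Fourier transform of $\mathcal N$ is smooth and has no zeros, so convolution with $\mathcal N$ is injective on tempered distributions. Hence $\nu_N$ converges vaguely to Lebesgue measure on that line.

*Step 4: return to the trial.* Conditioning $M$ on $E_0=\{k=0,\ \sum_iD_i=m\}$ gives the actual randomization and the actual fit. Write $\phi_a$ for the $N(0,a)$ density. The de Moivre–Laplace local limit theorem gives $M(E_0)=\sigma^{-2}\{\phi_1(0)+o(1)\}$.

Within a class, $E_0$ prescribes integer values for the independent binomial variables $\sum_AD_i$ and $\sum_LD_i$. These correspond to $\xi=-y_1$ and $\zeta=y_1-y_2$. For regular classes, $E_0$ thus has conditional probability
$$
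\sigma^{-2}\{\phi_{1-\tau}(y_1)\phi_\tau(y_1-y_2)+o(1)\},
$$
uniformly for bounded $y$. For every continuous $g\ge0$ with compact support, Step 3 now yields
$$
\liminf Eg(\xi)\ge\int g(-t)\frac{\phi_{1-\tau}(t)\phi_\tau(t)}{\phi_1(0)}\,dt=\int g(t)\,\phi_{\tau(1-\tau)}(t)\,dt .
$$
The last density has total mass one, so the lemma follows. ∎

### A.3. Consistency

Let $\psi(t)=\tau-I(t<0)$ and $\Delta_i=e_i-\hat e_i$. The next proof combines Knight's (1998) identity with the small-ball method of Mendelson (2015).

**Lemma 3.** *Suppose (C1) and (C2) hold and $p=o(N)$. For every $h>0$:*

1. *$\hat\delta=o_p(1)$ and $\#\{i:|\Delta_i|>h\}=o_p(N)$.*
2. *Let $\eta_N\to0$. Uniformly over $y$ with $\max_i|y_i-e_i|\le\eta_N$, and over minimizers $v\in\mathcal V$ of $\sum_i\rho(y_i-v_i)$, we have $\#\{i:|v_i|>h\}=o_p(N)$.*
3. *$\sum_i(\hat e_i^+-e_i^+)^2=o_p(N)$.*

*In particular, (R) holds along every subsequence on which $Ee^+$ and $E(e^+)^2$ converge.*

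**Proof.** For $e\ne0$,
$$
\rho(e-v)-\rho(e)=-v\psi(e)+(|v|-|e|)^+I(ev>0).
$$
Take $v=W^\top u$ and sum over one treatment group, or over the whole sample.

Optimality of $\beta$ gives $EW\psi(e)=0$. Let $\Sigma=EWW^\top$. Both $\|\Sigma^{-1/2}\sum_iW_i\psi(e_i)\|^2$ and $\max_i\|\Sigma^{-1/2}W_i\|^2$ have mean at most $N(p+1)$. The linear terms therefore sum to $o_p(N)\|u\|_W$, uniformly in $u$ and in the deletion of any one observation.

By (C1) and the Paley–Zygmund inequality,
$$
P\{|W^\top u|\ge\|u\|_W/(2K)\}\ge1/(4K^2). \tag{A.7}
$$
Fix $\varrho>0$, and intersect this event with $\{0<e\operatorname{sign}(W^\top u)\le\varrho/(4K)\}$. By (C2), the probability stays bounded away from zero. If $\|u\|_W\ge\varrho$, the nonlinear term is at least $\|u\|_W/(4K)$ on the intersection. So (F2) gives a constant $c_\varrho>0$ such that
$$
\sum_i\{\rho(e_i-W_i^\top u)-\rho(e_i)\}\ge N\|u\|_W\{c_\varrho I(\|u\|_W\ge\varrho)-o_p(1)\}, \tag{A.8}
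$$
with the same uniformity. By (F2) and Chebyshev's inequality, also
$$
N^{-1}\#\{i:|W_i^\top u|>h\}\le\|u\|_W^2/h^2+o_p(1)\quad\text{uniformly in }u.
$$

Put $u_d=(\hat\alpha+d\hat\delta,\hat\gamma^\top)^\top-\beta$, so that $\Delta_i=W_i^\top u_{D_i}$. The left sides of (A.8) for the two groups, evaluated at $u_0$ and $u_1$, have a nonpositive sum. Hence $\max_d\|u_d\|_W=o_p(1)$, which gives part 1. In part 2, the minimizer makes the left side of (A.8) at most $2N\eta_N$, and the same argument applies.

For part 3, let $u_d^{(i)}$ come from the fit without observation $i$. Again $\max_{i,d}\|u_d^{(i)}\|_W=o_p(1)$. If $\hat e_i>0$, locality shows that $\hat\theta$ minimizes the leave-one-out objective plus $\tau(Z_i-x_i^\top\theta)$. Comparing with the leave-one-out minimizer shows that $\hat e_i$ is at most the leave-one-out residual. Therefore
$$
\hat e_i^+\le e_i^++|W_i^\top u^{(i)}_{D_i}|. \tag{A.9}
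$$
The vector $u^{(i)}_{D_i}$ is independent of $W_i$, so
$$
E\big[(W_i^\top u_{D_i}^{(i)})^2I(\|u_{D_i}^{(i)}\|_W\le\varrho)\big]\le\varrho^2 .
$$
Since $\varrho$ is arbitrary, the squares of the last terms in (A.9) sum to $o_p(N)$.

In the other direction, $e_i^+-\hat e_i^+\le\min(e_i^+,|\Delta_i|)$. The squares of these bounds sum to $o_p(N)$ by part 1 and uniform integrability. This proves part 3.

Uniform integrability also gives $\max_ie_i^+=o_p(\sqrt N)$ and the weak laws for $e_i^+$ and $(e_i^+)^2$. Condition (R) follows. ∎

**Proof of Theorems 3.2 and 5.1.** If $b=o(\sqrt N)$, then $\sigma\kappa=\xi+o(1)$ by (A.2) and (A.3). Lemmas 1 and 2 give Theorem 3.2.

For Theorem 5.1, we have the identity $(1-\tau)\sigma T^\sharp=X+\bar r\xi$, in which $\xi$ is $\mathcal G$-measurable. Lemmas 1 and 2 give the normal limit. Subtracting part 1 of Lemma 1 and using $\sigma\kappa=\xi-\Gamma$ gives the expansion of $T^\sharp-T$.

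The statements for i.i.d. data follow from Lemma 3 by passing to subsequences. ∎

### A.4. Beyond $\sqrt N$ covariates

When $p\gg\sqrt N$, (A.2) no longer makes $\Gamma$ negligible, so we study $\kappa$ directly. Put
$$
\bar f=Ef(0|C),\qquad G=\sigma^{-1}\sum_i\varepsilon_i\psi(e_i).
$$
Since $E\psi(e)=0$, the Lindeberg theorem, applied given $D$, yields $G\to N(0,\tau(1-\tau))$.

**Lemma 4.** *Under the conditions of Theorem 3.1, $\sigma\bar f\hat\delta=G+o_p(1)$.*

**Proof.** Let $\Phi(y)=\min_{v\in\mathcal V}\sum_i\rho(y_i-v_i)$. In this proof $e$ denotes the vector $(e_i)$, and $\psi$ acts coordinatewise. The convex function $t\mapsto\Phi(e-t\varepsilon/\sigma)$ is minimized at $\sigma\hat\delta$. By (F4), it suffices to show for each $t$ that
$$
\Phi(e-t\varepsilon/\sigma)-\Phi(e)+tG-\bar ft^2/2=o_p(1). \tag{A.10}
$$
Exchanging the groups if necessary, take $t>0$.

We may prove (A.10) for i.i.d. Bernoulli$(\lambda)$ labels. To see this, condition such labels on $|\sum_iD_i-m|\le\varrho\sigma$, which has probability bounded away from zero for each $\varrho>0$. Then flip $|\sum_iD_i-m|$ randomly chosen labels of the overfull group. This produces our randomization and changes the left side of (A.10) by at most $2t\varrho$.

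Let $g(y)\in[\tau-1,\tau]^N$ be the gradient of $\Phi$. It exists almost surely at each random vector used below, because these vectors have densities given the covariates. If $v$ attains $\Phi(y)$ and $y_i\ne v_i$, then $g_i(y)=\psi(y_i-v_i)$. Part 2 of Lemma 3 and the bound on the density therefore give
$$
E\sum_i\big\{|g_i(y)-\psi(e_i)|+|\psi(y_i)-\psi(e_i)|\big\}=o(N), \tag{A.11}
$$
uniformly over such random vectors with $\max_i|y_i-e_i|\le t/\sigma$.

*Step 1: splitting the density.* Fix $0<\varrho<1/K$. Choose $h$ such that $|f(x|C)-f(0|C)|\le\varrho$ for $|x|\le h$. Write $f=f^{(0)}+f^{(1)}$, where
$$
f^{(1)}(x|C)=\{f(0|C)-\varrho\}\cos^2\Big(\frac{\pi x}{2h}\Big)I(|x|\le h).
$$
Then $0\le f^{(0)}\le K$, and $f^{(0)}\le3\varrho$ on $[-2h',2h']$ for some fixed $h'>0$.

Attach to each observation a mark $J_i\in\{0,1\}$, independently across observations and of $D$, with
$$
P(J_i=j,\ e_i\in dx\mid C_i)=f^{(j)}(x|C_i)\,dx.
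$$
Put $\varepsilon_i^{(j)}=\varepsilon_iI(J_i=j)$. We shift the two sets of coordinates in turn.

*Step 2: the coordinates with $J_i=0$.* Let $y^0=e-t\varepsilon^{(0)}/\sigma$. By convexity,
$$
H=\Phi(y^0)-\Phi(e)+t\sigma^{-1}\varepsilon^{(0)\top}g(e)\ge0 .
$$
The last term has mean zero, so
$$
EH=-\sigma^{-1}\int_0^t\sum_iE\big[\varepsilon_i^{(0)}g_i(e-z\varepsilon^{(0)}/\sigma)\big]\,dz .
$$

Fix $z$ and $i$, and put $y=e-z\varepsilon^{(0)}/\sigma$. Condition on all covariates and on $(e_j,J_j,D_j)$ for $j\ne i$. The function $y_i\mapsto \partial_i\Phi(y)+1-\tau$ is nondecreasing with values in $[0,1]$. It is thus almost everywhere the distribution function of an auxiliary variable $q_i\in[-\infty,\infty]$, which we take conditionally independent of $(e_i,J_i,D_i)$. Averaging over $D_i$ gives, for large $N$,
$$
\begin{aligned}
-E[\varepsilon_i^{(0)}g_i(y)]&=\lambda(1-\lambda)\,P\Big\{J_i=0,\ e_i-\frac{z(1-\lambda)}\sigma<q_i\le e_i+\frac{z\lambda}\sigma\Big\}\\
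&\le\lambda(1-\lambda)\frac z\sigma\{3\varrho+KP(|q_i|>h')\}.
\end{aligned}
$$
Considering the events $\{q_i>h',\ 0<e_i\le h'/2\}$ and $\{q_i<-h',\ -h'/2\le e_i<0\}$, we get
$$
E|g_i(y)-\psi(e_i)|\ge c(h'/2)\,P(|q_i|>h').
$$
By (A.11), $\sum_iP(|q_i|>h')=o(N)$ uniformly in $z$. Hence $EH\le3\varrho t^2/2+o(1)$.

Independence of the labels and (A.11) also give $\sigma^{-1}\varepsilon^{(0)\top}\{g(e)-\psi(e)\}=o_p(1)$. Therefore
$$
\Phi(y^0)-\Phi(e)=-t\sigma^{-1}\varepsilon^{(0)\top}\psi(e)+H+o_p(1). \tag{A.12}
$$

*Step 3: the coordinates with $J_i=1$.* For $0\le z\le t$, let $y^z=y^0-z\varepsilon^{(1)}/\sigma$. We claim that for each $z$,
$$
\sigma^{-1}\varepsilon^{(1)\top}\{g(y^z)-\psi(y^z)\}=o_p(1). \tag{A.13}
$$
Given $y^0$, the covariates and the marks, the $\varepsilon_i$ with $J_i=1$ are independent and centered. So (A.11) proves the claim for $z=0$.

Now condition on the covariates, marks and labels, and on the $e_i$ with $J_i=0$. The remaining coordinates of $y^0$ are i.i.d. with density $h^{-1}\cos^2\{\pi x/(2h)\}$ on $[-h,h]$, which has finite Fisher information. In $y^z$, each is shifted by at most $t/\sigma$. Fact (F3) applies along every sequence of conditioning values. Hence the joint laws of $y^z$, the covariates, the marks and the labels are contiguous to those with $y^0$ in place of $y^z$. This proves (A.13).

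The variable $\sigma^{-1}\varepsilon^{(1)\top}\{\psi(e)-\psi(y^z)\}$ is a sum of independent terms. It has mean $z(\bar f-\varrho)+o(1)$ and variance $O(N^{-1/2})$. Together with (A.13), this gives
$$
\sigma^{-1}\varepsilon^{(1)\top}\{\psi(e)-g(y^z)\}=z(\bar f-\varrho)+o_p(1).
$$
By convexity the left side is nondecreasing in $z$, so we may integrate over $[0,t]$:
$$
\Phi(y^t)-\Phi(y^0)=-t\sigma^{-1}\varepsilon^{(1)\top}\psi(e)+(\bar f-\varrho)t^2/2+o_p(1).
$$
Adding (A.12) shows that the left side of (A.10) equals $H-\varrho t^2/2+o_p(1)$. Since $\varrho$ is arbitrary, (A.10) follows. ∎

**Lemma 5.** *Under the conditions of Theorem 3.1, $\kappa=\bar f\hat\delta+o_p(N^{-1/2})$.*

**Proof.** For a set $\mathcal I$ of indices, let $\theta^{\mathcal I}$ be the least-norm minimizer, if one exists, of
$$
\sum_{i\notin \mathcal I}\rho(Z_i-x_i^\top\theta)-\tau\sum_{i\in \mathcal I}x_i^\top\theta .
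$$
It does not involve the outcomes in $\mathcal I$. By locality,
$$
\hat e_i>0\text{ for all }i\in \mathcal I\iff\theta^{\mathcal I}\text{ exists and }Z_i>x_i^\top\theta^{\mathcal I}\text{ for all }i\in \mathcal I, \tag{A.14}
$$
and in that case $\hat\theta=\theta^{\mathcal I}$. Fix $h>0$ such that $f(x|C)\ge1/(2K)$ for $|x|\le2h$.

We first discard the indices with $|\Delta_i|>h$. Put $q_i=x_i^\top\theta^{\{i\}}-W_i^\top\beta$, or $q_i=\infty$ if $\theta^{\{i\}}$ does not exist. Given the covariates and labels, $q_i$ is independent of $e_i$. By (A.14), $\hat e_i>0$ exactly when $e_i>q_i$, and then $\Delta_i=q_i$.

Suppose $|q_i|>h$ and $h/2<e_i<h$. If $q_i<-h$, then $\Delta_i=q_i$. If $q_i>h$, then $\hat e_i\le0$ and $\Delta_i\ge e_i$. In both cases $|\Delta_i|>h/2$, so Lemma 3 gives
$$
\sum_iP(|q_i|>h)\le(4K/h)\,E\#\{i:|\Delta_i|>h/2\}=o(N).
$$
On $\{|\hat\delta|\le t/\sigma\}$, any $i\in B$ with $|\Delta_i|>h$ satisfies $|q_i|>h$ and $q_i<e_i\le q_i+t/\sigma$. The expected number of such indices is $o(\sqrt N)$. Since $\sigma\hat\delta$ is tight by Lemma 4, they contribute $o_p(\sqrt N)$ to $|B|$.

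Next, condition on the covariates, the labels, the set $\hat{\mathcal I}$ of positive residuals and the outcomes outside $\hat{\mathcal I}$. By (A.14), this determines $\hat\theta$. Moreover, the $e_i$ with $i\in\hat{\mathcal I}$ are then independent, with densities $f(\cdot|C_i)$ truncated to $(\Delta_i,\infty)$.

The remaining part of $|B|$ is therefore a sum of independent indicators. It runs over $i\in\hat{\mathcal I}$ with $D_i=\ell$ and $|\Delta_i|\le h$, and the means are
$$
\pi_i=\int_{\Delta_i}^{\Delta_i+|\hat\delta|}f(x|C_i)\,dx\Big/\int_{\Delta_i}^\infty f(x|C_i)\,dx .
$$
The denominators are at least $h/(2K)$. By Lemma 3 and the density bound, $I(\hat e_i>0)=I(e_i>0)$ for all but $o_p(N)$ indices. Part 1 of Lemma 3, continuity at zero and the law of large numbers now give
$$
\sum\pi_i=|\hat\delta|\Big\{\sum_{D_i=\ell}\frac{f(0|C_i)I(e_i>0)}{P(e_i>0|C_i)}+o_p(N)\Big\}=|\hat\delta|\{N_\ell\bar f+o_p(N)\}.
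$$
The conditional variance is at most $\sum\pi_i=O_p(\sqrt N)$. Hence $|B|=N_\ell\bar f|\hat\delta|+o_p(\sqrt N)$. ∎

**Proof of Theorem 3.1.** By Lemma 3 we may pass to a subsequence on which (R) holds, with $\mu_j=\lim E(e^+)^j$. Lemmas 4 and 5 give $\sigma\kappa=G+o_p(1)$. Lemma 1 then gives $T/s\to N(0,1)$.

To prove (2), put
$$
\mu^*=\frac{Ee^+}{1-\tau},\qquad z_i=(e_i-\mu^*)I(e_i>0),\qquad X_0=\sigma^{-1}\sum_i\varepsilon_iz_i .
$$
Then $Ez_i=0$ and $EX_0^2=Ez_i^2\to\omega_1^2$. Let
$$
X_1=X_0-E(X_0|\mathcal G)=\sigma^{-1}\sum_A(D_i-\lambda_A)z_i .
$$
Given $\mathcal G$, the difference $X-X_1$ is centered, with variance at most $\sigma^{-2}\sum_A(r_i-\mu^*-z_i)^2$. This is $o_p(1)$, by Lemma 3 and because only $o_p(N)$ indices in $A$ have $e_i\le0$.

Thus $X_1\to N(0,\omega_1^2)$, and Fatou's lemma gives $\liminf EX_1^2\ge\omega_1^2$. It follows that
$$
E\{E(X_0|\mathcal G)^2\}=EX_0^2-EX_1^2\to0,
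$$
so $X=X_0+o_p(1)$. Finally, $z_i+\mu^*\psi(e_i)=e_i^+-Ee^+$ almost surely, and $\sum_i\varepsilon_i=0$. Part 1 of Lemma 1 yields
$$
(1-\tau)\sigma T=\sigma^{-1}\sum_i\varepsilon_ie_i^++o_p(1),
$$
which is (2). ∎

### A.5. The two boundaries

**Proof of Theorem 4.1.** Conditions (C1)–(C3) are immediate. In this proof, constants may depend on $c$, $\tau$ and $\lim\lambda$, but not on $R$. Inequalities between random quantities hold with probability tending to one for each fixed large $R$.

We have $E|e|=O(1)$, $E(e^+)^2=R+O(1)$ and $1/f_i=O(1)$. For small $c$, (A.2) shows that $S_0$, $S_1$ and $|A|\ge\min_dS_d$ are of order $N$. The Gaussian covariate matrix has operator norm at most $3\sqrt N$.

*Step 1: too few residuals are positive.* Put $h_i=I(\hat e_i>0)$. Then $0\le a_i-h_i\le1$ and $\sum_i(a_i-h_i)=(1-\tau)N-S_0-S_1$. If this sum is at most $\eta N$, the rank score equations give
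$$
\Big\|\sum_iC_i(h_i-1+\tau)\Big\|^2=\Big\|\sum_iC_i(a_i-h_i)\Big\|^2\le9\eta N^2 .
$$
For a fixed $h\in\{0,1\}^N$, the left side is a $\chi^2_p$ variable times a number that is at least $N\min(\tau,1-\tau)^2$. We have $P(\chi^2_p\le xp)\le(3x)^{p/2}$. A union bound over the $2^N$ vectors $h$ therefore excludes the last display if the constant $\eta>0$ is small enough.

Thus $S_0+S_1\le(1-\tau-\eta)N$. Since $S_d\le(1-\tau)N_d$, there is a constant $\eta'>0$ with
$$
(1-\tau)\sigma^2\Big(\frac1{S_1}+\frac1{S_0}\Big)=(1-\lambda)\frac{(1-\tau)m}{S_1}+\lambda\frac{(1-\tau)n}{S_0}\ge1+\eta'. \tag{A.15}
$$

*Step 2: the fit stays bounded.* For small $c$, (A.7) and (F2) give $\sum_{D_i=d}|W_i^\top u|\ge c_2N\|u\|_W$ for all $u$, even after one observation is deleted. Comparing the objective at the fit with its value at the population coefficients gives $\sum_i|\Delta_i|=O(\sum_i|e_i|)=O(N)$. The same comparison applies to every leave-one-out fit.

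Hence all the vectors $u_d$ and $u_d^{(i)}$ from the proof of Lemma 3 have norm $O(1)$. Consequently,
$$
\sum_i(\hat e_i^+-e_i^+)^2+\sum_i(r_i^+-e_i^+)^2=O(N).
$$
By (A.9) and a Gaussian union bound, $\max_ir_i^+=O_p(\sqrt{\log N})$.

*Step 3: the two variances.* Write $\approx$ when a ratio equals $1+O(R^{-1/2})$. Step 2 and the law of large numbers give $\sum_i\hat e_i^+=O(N)$ and
$$
V_d\approx N_dR,\qquad\sum_{D_i=d}(r_i^+)^2\approx N_dR,\qquad\sum_A(r_i-\bar r)^2\approx NR .
$$
As in Lemma 1, $\sum_AD_ir_i^2=\lambda_A\sum_Ar_i^2+o_p(N)$, so $\lambda_A\approx\lambda$. By (F1), $X$ is conditionally asymptotically normal, with $\operatorname{var}(X|\mathcal G)\approx R$.

In (A.4), $\|\Pi w\|^2\le1/S_0+1/S_1$. The ratio $\|\Pi\varepsilon\|^2/\sigma^2$ has a $\mathrm{Beta}(p/2,(N-1-p)/2)$ law and tends to $c$. The second term of (1) is thus $O(1/N)$, and
$$
s\approx s_*:=\frac{\sqrt R}{(1-\tau)\sigma}.
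$$

Choose $R$ large. By (A.3) and (A.15), the conditional standard deviation of $T$ is then at least $(1+\eta'/2)s_*$, while $s\le(1+\eta'/4)s_*$. Among normal laws with a given variance, the centered one gives the most mass to a symmetric interval. Hence
$$
\liminf P(|T|>zs)\ge P\Big\{|N(0,1)|>z\,\frac{1+\eta'/4}{1+\eta'/2}\Big\},
$$
which proves the theorem. ∎

**Proof of Theorem 4.2.** Let $p=\lceil c\sqrt N\rceil$ and $N'=N-2p$. Give $N'$ patients the covariate vector $0$ and the outcomes $1/N',2/N',\dots,1$. For $j=1,\dots,p$, give two further patients the $j$th unit vector as covariate, and the outcomes $j+1$ and $j+1+N^{-2}$. Then $b=p+1$.

Since $\tau>1/2$, the optimal $\gamma_j$ makes the larger residual of pair $j$ zero. No member of a pair has a positive residual. Minimizing over $\gamma$ leaves, up to a constant,
$$
\sum_{i\le N'}\rho(Z_i-\alpha-\delta D_i)+(1-\tau)\sum_{\text{mixed pairs}}|\delta\pm N^{-2}|,
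$$
where a pair is mixed if its labels differ.

After division by $N$, this convex function converges pointwise in probability to the two-sample objective for uniform outcomes on $[0,1]$. The unique minimizer of the limit is $(\tau,0)$. Hence $(\hat\alpha,\hat\delta)\to(\tau,0)$ in probability, and (R) holds with $\mu>0$.

Minimize the first sum over $\alpha$. The resulting convex function of $\delta$ has the subgradient $-\sum_{i\le N'}\varepsilon_i(a_i^\circ-1+\tau)$ at zero, where the $a_i^\circ$ are the fixed one-sample rank scores of these $N'$ outcomes. By (F1), this subgradient divided by $\sigma$ tends to $N(0,\tau(1-\tau))$.

The number of mixed pairs is $2\lambda(1-\lambda)p\{1+o_p(1)\}$, which is of order $\sigma$. With probability bounded away from zero, $1-\tau$ times this number exceeds the absolute value of the subgradient. On that event $|\hat\delta|\le N^{-2}$, and so $|B|\le1$.

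By (A.2), (A.3) and Lemma 2, $\sigma\kappa$ is tight. We have just shown that each of its subsequential limits $\Lambda$ has an atom at zero. By Lemma 1, the corresponding limit of $T/s$ is $(X_\infty+\mu\Lambda)/\omega$, with $X_\infty\sim N(0,\omega_1^2)$ independent of $\Lambda$. If this limit were standard normal, dividing characteristic functions would give $\Lambda\sim N(0,\tau(1-\tau))$, which has no atom. ∎
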